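# Small Distortion, Large Gap: The Cost of Exact Optimality with Agent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Van Roy and Zhou (2021) showed that an agent with finitely many states can, in polynomial time, bring its per-period loss down to a constant multiple of the distortion $\Delta$ of its state representation. We ask whether this loss can be eliminated when every suboptimal action falls short by a gap $g\gg\Delta$, so that the representation determines the optimal actions. We construct environments with $\mathcal A\ge2$ actions and horizon $\tau$ in which every agent forgoes half of the available reward for $\mathcal A^{\Omega(\tau\Delta/g)}$ timesteps. This duration can exceed any polynomial in the number of states, even when $g$ is proportional to $\tau\Delta$. The exponent is tight up to a constant factor: we design an agent whose regret is $\mathcal A^{O(\tau\Delta/g)}\log T$ times a polynomial. The construction stores an algebraic checksum of past actions in the agent's state, and it relies on ties between optimal actions. When optimal actions are unique, any fixed ratio $g/\Delta>1$ permits polynomial learning time, while the ratio $1$ permits no sublinear regret bound.

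## 1. Introduction

An agent in a complex environment must compress its history, and compression distorts its predictions of value. Classical analyses of state aggregation multiply this distortion by the planning horizon. Dong, Van Roy and Zhou (2021), henceforth DVZ, avoided that multiplication. Their optimistic $Q$-learning agent satisfies

$$
\mathrm{Regret}(T)\le \tilde O\Big((\sqrt{\mathcal S\mathcal A}+\tau)T^{4/5}+\mathcal S\mathcal A\,T^{1/5}+\tau^5\Big)+4\overline\Delta_\tau T, \tag{1}
$$

where $\tau$ is the averaging time of the best representable policy and $\overline\Delta_\tau$ is the distortion.

The last term is to be expected when the representation cannot tell good actions from bad ones. It remains, however, when bad actions are worse by a thousand times the distortion. In that case an optimal policy is representable with a wide margin, and one might expect a better agent to remove the term at polynomial cost. We determine how large the margin must be for this to hold.

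### 1.1 Environments and Aleatoric States

We use the formulation of DVZ. There are finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. Given the history $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$ and action $A_t$, the environment draws $O_{t+1}$ from an arbitrary distribution $\rho(\cdot|H_t,A_t)$.

The agent is given a finite set $\mathcal S$ of *aleatoric states*, an initial state, an update rule $S_{t+1}=f(S_t,A_t,O_{t+1})$, and a reward function $R_{t+1}=r(S_t,A_t,O_{t+1})\in[0,1]$. We write $\phi(h)$ for the state produced by history $h$. The symbols $\mathcal S$ and $\mathcal A$ also denote cardinalities, with $\mathcal A\ge2$. Our lower bounds allow the agent to randomize, to remember its whole history, and to use unlimited computation.

### 1.2 Policies and Performance

Let $\lambda_\pi(h,T)$ be the expected average reward of policy $\pi$ over $T$ steps from $h$. Let $\lambda_\pi=\liminf_T\lambda_\pi(H_0,T)$ and $\lambda_*=\sup_\pi\lambda_\pi$. We study

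$$
\mathrm{Regret}(T)=\mathbb E\sum_{t=0}^{T-1}(\lambda_*-R_{t+1}).
$$

The *averaging time* of $\pi$ is $\tau_\pi=\sup_{h,T}T\,|\lambda_\pi(h,T)-\lambda_\pi|$.

Let $V_*^\gamma(h)$ and $Q_*^\gamma(h,a)$ be the optimal discounted values. The *distortion* and the *gap* are

$$
\overline\Delta_\tau=\sup_{1-1/\tau\le\gamma<1}\ \sup_{a,\ \phi(h)=\phi(h')}\big|Q_*^\gamma(h,a)-Q_*^\gamma(h',a)\big|,
\qquad
G^\gamma(h,a)=V_*^\gamma(h)-Q_*^\gamma(h,a).
$$

For $\tau\ge1$, $\Delta\ge0$ and $g>0$, let $\mathcal C(\tau,\Delta,g)$ be the class of instances in which:

1. $\overline\Delta_\tau\le\Delta$;
2. for all $\gamma\in[1-1/\tau,1)$, each gap $G^\gamma(h,a)$ is either zero or at least $g$;
3. some policy that is optimal at every history for $\gamma=1-1/\tau$ has averaging time at most $\tau$.

An action is a *mistake* if its gap at $\gamma=1-1/\tau$ is positive, and is *optimal* otherwise.

### 1.3 Example: A Lock with a Checksum

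Consider a lock that pays $\epsilon$ for a correct action whenever the preceding $k$ actions were also correct. If the aleatoric state omits the length of the current streak, the distortion is about $k\epsilon$. Guessing $k$ correct actions takes time exponential in $k$. The gap is small, though, because an error at the start of a streak costs only one payment.

To enlarge the gap, let an error jam the lock for about $\tau\gg k$ steps. Every error now costs about $\tau\epsilon$. For the distortion to stay at $k\epsilon$, the aleatoric state must determine whether the lock is jammed. A visible flag would do this, but it would also let the agent learn the combination one action at a time.

We replace the flag by a checksum. The agent updates it by a known rule, and the lock is jammed exactly when the checksum disagrees with a secret. The state then determines whether the lock is jammed, but the agent cannot read off the answer. Section 4 builds such a checksum with far fewer states than there are combinations.

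## 2. Contributions and Related Literature

### 2.1 Framing of Learning Objectives

Aggregated value iteration approximates values to within $O(\tau\Delta)$ (Tsitsiklis and Van Roy, 1996). This suggests that a gap of order $\tau\Delta$ suffices for exact optimality. Van Roy (2006), Dong et al. (2019), Russo (2020) and DVZ removed the factor $\tau$ from the per-period *loss*. The examples in that literature in which the factor appears concern particular algorithms. We ask whether any agent can remove it from the *required gap*.

Gaps are known to absorb approximation error under additional assumptions on the dynamics. In deterministic episodic systems, Du et al. (2020) need a gap of order $\sqrt{\dim}$ times the value error, where $\dim$ is the eluder dimension. Zhang et al. (2024) obtain constant regret in approximately linear MDPs when the gap exceeds roughly $\sqrt{\dim}\,H^2$ times the model error, where $H$ is the episode length. Neither result covers stochastic environments in which only optimal values are well represented.

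The exponential lower bound of Wang et al. (2021) holds under a constant gap, but it uses general linear features. It does not apply to lookup tables, for which exact representation already gives polynomial learning time by (1).

### 2.2 Environment and Agent Design

Our checksum borrows from interactive proofs. There, a claim about a polynomial is moved to a random point on a line, and a false claim is likely to remain false (Lund et al., 1992; Goldwasser et al., 2008). We cast the agent as a prover that does not know the polynomial. Using a multilinear form on projective lines makes all actions at a false claim *exactly* equal in value, which the gap condition requires.

Our agent combines Monte Carlo evaluation, importance weighting over policies (Kearns et al., 1999), and the per-state adversarial learners of V-learning (Bai et al., 2020; Tian et al., 2021). When optimal actions are unique, it bootstraps only after it has changed its choice of action a set number of times. This is related to the multi-step bootstrap of Xu et al. (2021), who also showed that ties affect gap-dependent regret in tabular MDPs.

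### 2.3 Performance Analysis

The table summarizes our results. Upper bounds omit polynomial factors.

| Instances | Result |
|---|---|
| Ties allowed | Regret can be linear for $\mathcal A^{\Omega(\tau\Delta/g)}$ steps (Theorem 5) |
| Ties allowed, $g>2\Delta$ | Regret $\mathcal A^{O(\tau\Delta/g)}\log T$ is attainable (Theorem 7a) |
| Unique optimal actions, $g>\Delta$ | Regret $(\mathcal S\mathcal A)^{O(\Delta/(g-\Delta))}\log T$ is attainable (Theorem 7b) |
| Unique optimal actions, $g=\Delta$ | Worst-case regret is linear at every $T$ (Proposition 8) |

To our knowledge, Theorem 5 is the first lower bound showing that all agents need the horizon factor in the gap condition for value-based state aggregation.

### 2.4 Qualitative Insights

Distortion is compared with two different scales. The per-period loss can be made of order $\Delta$, as in (1). Exact optimality in polynomial time requires, in general, a gap of order $\tau\Delta$. The second factor of $\tau$ comes from histories at which several actions are optimal, so that the agent's choice does not affect optimal value.

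## 3. Value Functions

We use two facts from Section 3 of DVZ. First, $(V_*^\gamma,Q_*^\gamma)$ is the unique bounded solution of the Bellman optimality equations on histories. Second, for all $\pi$, $h$ and $\gamma\in[0,1)$,

$$
\Big|V_\pi^\gamma(h)-\frac{\lambda_\pi}{1-\gamma}\Big|\le\tau_\pi. \tag{2}
$$

The next two lemmas reduce regret minimization to finding one optimal action per state. All omitted proofs are in Appendix A.

**Lemma 1.** *In $\mathcal C(\tau,\Delta,g)$, an agent that makes $M_T$ mistakes in its first $T$ steps has $\mathrm{Regret}(T)\le2\tau+(2\tau+1)\,\mathbb E M_T$.*

**Lemma 2.** *Consider an instance in $\mathcal C(\tau,\Delta,g)$. Suppose that $g>2\Delta$, or that $g>\Delta$ and every history has a unique optimal action. Then the set of optimal actions at $h$ depends only on $\phi(h)$.*

## 4. Environment Design and Performance Limits

### 4.1 The Checksum Environment

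Let $\mathcal A$ be a prime power, and let $c$ be an integer with $q=\mathcal A^c\ge256$. Fix $\Delta\in(0,1]$ and an integer $\kappa$ with $128\le\kappa\le(q+1)/2$. Set

$$
\tau=c(q+1),\qquad k=c\kappa,\qquad \epsilon=\frac\Delta k,\qquad g=\frac{\tau\Delta}{24k},\qquad d=4\lceil\log_2\kappa\rceil. \tag{3}
$$

Identify the field $\mathbb F_q$ with the strings of $c$ actions, which we call *digits*. Let

$$
L=\{(1,z):z\in\mathbb F_q\}\cup\{(0,1)\}.
$$

Each one-dimensional subspace of $\mathbb F_q^2$ contains exactly one element of $L$. Write $p=1/|L|=1/(q+1)$. For each $y\in L$, fix a different element $\bar y\in L$, so that $(y,\bar y)$ is a basis. For $x\in L^d$, let $x^{(i)}$ be $x$ with its coordinate $x_i$ replaced by $\bar x_i$.

**Aleatoric state dynamics.** A state is a tuple $(x,b,i,\sigma)$. Here $x\in L^d$, $b\in\mathbb F_q$, $i\in\{1,\dots,d\}$, and $\sigma$ is a string of fewer than $c$ digits. Initially $x$ is any fixed point, $b=0$, $i=1$, and $\sigma$ is empty. Since $d\le q$,

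$$
\mathcal S\le(q+1)^d\cdot q\cdot d\cdot q\le\tau^{d+3}.
$$

An observation consists of a *challenge* $y\in L$, uniform and independent of the past, and a reward bit. Each action appends a digit to $\sigma$. The challenge is ignored unless $\sigma$ has reached length $c$. In that case $\sigma$ is read as an element $e\in\mathbb F_q$. We write $y=\alpha x_i+\beta\bar x_i$ and update

$$
x_i\leftarrow y,\qquad b\leftarrow\alpha b+\beta e.
$$

Then $i$ advances cyclically and $\sigma$ is emptied. These $c$ steps form a *round*. The $d$ rounds with $i=1,\dots,d$ form a *sweep*.

**Environment dynamics.** The environment $\mathcal E_\theta$ is indexed by a multilinear form $\theta:(\mathbb F_q^2)^d\to\mathbb F_q$.

- A state is *valid* if $b=\theta(x)$ and $\sigma$ is a prefix of $\theta(x^{(i)})$.
- A step is *correct* if the state is valid and the action is the next digit of $\theta(x^{(i)})$.
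- The reward bit is one exactly when the current step and the $k$ preceding steps are correct. The reward is $\epsilon$ times this bit.

The functions $f$ and $r$ do not depend on $\theta$. By multilinearity, the pair $(x',b')$ at the end of a round satisfies

$$
b'-\theta(x')=\alpha\big(b-\theta(x)\big)+\beta\big(e-\theta(x^{(i)})\big). \tag{4}
$$

If all steps of the round were correct, the right side vanishes for every challenge. Otherwise it is a nonzero linear function of $y$, so it vanishes for exactly one of the $q+1$ challenges. This holds whichever errors were made.

### 4.2 The Lower Bound

**Lemma 3.** *Every $\mathcal E_\theta$ belongs to $\mathcal C(\tau,\Delta,g)$ and has $\lambda_*=\epsilon$.*

The next lemma shows that a long streak imposes many independent constraints on $\theta$, although the state remembers only $d$ challenges. We identify a point $x$ with the tensor $x_1\otimes\dots\otimes x_d$, on which $\theta$ acts linearly.

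**Lemma 4.** *Fix $n\le\kappa$ consecutive sweeps. Let $\varrho$ be the dimension of the span of the points held at the ends of their rounds. Then $\mathbb E\,q^{-\varrho}\le q^{-dn/8}$.*

These lemmas give our main result.

**Theorem 5.** *With the parameters in (3), for every agent there is an environment $\mathcal E_\theta\in\mathcal C(\tau,\Delta,g)$, with $\mathcal S\le\tau^{4\lceil\log_2\kappa\rceil+3}$ aleatoric states, such that*

$$
\mathrm{Regret}(T)\ \ge\ \frac{\lambda_*T}{2}=\frac{\Delta T}{2k}
\qquad\text{for all}\quad T\le\tfrac12\,\mathcal A^{\tau\Delta/(384g)}=\tfrac12\,q^{\kappa/16}.
$$

The exponent of the learning time is linear in $\kappa$, while the exponent of the number of states is logarithmic. This rules out polynomial bounds.

**Corollary 6.** *For every $j\ge1$ there is a constant $c_j>0$ such that, for every $\Delta\in(0,1]$, no agent design achieves*

$$
\mathrm{Regret}(T)\le j\,(\mathcal S\mathcal A\tau)^j\,T^{1-1/j}
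$$

*for all $T$ on all instances in the classes $\mathcal C(\tau,\Delta,c_j\tau\Delta)$.*

**Proof.** Choose $\kappa\ge128$ with $\kappa>16j^2(d+5)$. Set $c=1$ and $c_j=1/(24\kappa)$, and let $q\to\infty$. At $T=\lfloor q^{\kappa/16}/2\rfloor$, the proposed bound and Theorem 5 would give

$$
\frac{\Delta}{2\kappa}\,T^{1/j}\le j\,(q+1)^{j(d+5)}.
$$

This fails for large $q$. ∎

In this proof $1/\Delta$ and $1/g$ stay bounded, so allowing polynomial dependence on them does not help. With $\mathcal A=2$ and $c\to\infty$, the same argument applies with a gap of order $\tau\Delta/\log\tau$. If instead $g/\Delta$ is held near any fixed constant, however large, then $\kappa$ is proportional to $q$ and $\log\mathcal S=O(\log^2q)$. The learning time is then $\exp\exp\Omega(\sqrt{\log\mathcal S})$, which exceeds every quasi-polynomial.

## 5. Agent Design and Performance Analysis

We now show that the exponent in Theorem 5 has the right order, and that ties are needed to obtain it. The agent is given $\tau$, $\Delta$, $g>\Delta$ and $T$. We assume $g\le\tau$, since otherwise there are no mistakes. Fix $\gamma=1-1/\tau$.

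### 5.1 Rollouts and Windows

A *rollout* is a stretch of consecutive steps that the agent ends with probability $1-\gamma$ after each step. Its *payoff* $Z$ is the reward of its last step. The environment is never reset.

A *trial* of the pair $(s,a)$ consists of $N$ rollouts, each begun at a visit to $s$. It uses the set $\Pi$ of maps $\pi:\mathcal S\to\mathcal A$ with $\pi(s)=a$. Rollouts are divided into *windows*, and one member of $\Pi$ is followed throughout each window. A window ends when its rollout ends or when a cutting rule fires. We use two rules, each with an exploration distribution $\mu$ on $\Pi$ and a constant $K$.

**Length rule.** Cut after $\ell=\lfloor2\tau\Delta/(g-\Delta)\rfloor+1$ steps. Let $\mu$ be uniform and $K=\mathcal A^\ell$.

**Switch rule.** The trial records the action it last took at each state, starting from an arbitrary member of $\Pi$. A *switch* is a step whose action differs from this record. Cut after $m=\lfloor4\Delta/(g-\Delta)\rfloor+1$ switches in the window. Under $\mu$, each state other than $s$ independently keeps its recorded action with probability $\mathcal S/(\mathcal S+1)$, and otherwise receives a uniform action. Let $K=3(2\mathcal S\mathcal A)^m$.

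The distribution $\mu$ is fixed at the start of each window. Let $\Gamma\subseteq\Pi$ be the set of policies that agree with all actions of the window. Under either rule,

$$
\mu(\Gamma)\ge1/K. \tag{5}
$$

Under the length rule, $\Gamma$ constrains at most $\ell$ states. Under the switch rule, at most $m$ constrained states differ from the record, and $(\mathcal S/(\mathcal S+1))^{\mathcal S}\ge1/3$.

### 5.2 The Agent

Set

$$
\zeta=\frac{g-\Delta}{8\tau},\qquad \eta=\frac\zeta{6\tau},\qquad J=\Big\lceil\frac{\log(\mathcal S\mathcal AT)}{\zeta^2}\Big\rceil,\qquad N=\Big\lceil\frac{9\mathcal Sn}\zeta\Big\rceil,
$$

where $n$ is the least positive integer satisfying

$$
n\ge18K^2\eta^{-4}\big(\mathcal S\log\mathcal A+\log(3\tau N/\zeta)\big). \tag{6}
$$

We use exponential weights with its standard guarantee (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For every sequence of $n$ gain vectors $\hat y_j\in[0,B]^\Pi$, its distributions $p_j$ satisfy

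$$
\max_{\pi\in\Pi}\sum_j\hat y_j(\pi)-\sum_j\langle p_j,\hat y_j\rangle\le B\sqrt{(n/2)\log|\Pi|}. \tag{7}
$$

We take $B=K/\eta$.

**Algorithm 1** (`trial`). Initialize $U(x)=1$ and a fresh exponential weights learner for each $x\in\mathcal S$. For each window, with starting state $x$:

1. With probability $\eta$, *explore* by drawing $\pi$ from $\mu$. Otherwise draw $\pi$ from the learner at $x$. Follow $\pi$ until the window ends.
2. Set the *target* $y=Z$ if the rollout has ended. Otherwise set $y=U(x')$, where $x'$ is the state reached.
3. Give the learner at $x$ the gains $\hat y(\pi')=y\,\mathbf 1\{\text{explored},\ \pi'\in\Gamma\}/(\eta\,\mu(\Gamma))$.
4. If this completes a *batch* of $n$ windows started at $x$, with mean target $\bar y$, set $U(x)\leftarrow\min\{U(x),\ \bar y+\Delta/\tau+2\eta\}$ and restart that learner.

After $N$ rollouts, output their mean payoff.

**Algorithm 2** (`evaluate_then_commit`). Give each state $s$ a queue of $J$ trials of $(s,a)$ for each action $a$. Whenever no rollout is in progress and the current state is $s$:

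1. If the queue of $s$ is unfinished, perform its next rollout.
2. Otherwise, take an action whose $J$ trials at $s$ had the largest mean output.

### 5.3 Regret Bounds

**Theorem 7.** *There is a fixed polynomial $P=P(\mathcal S,\mathcal A,\tau,1/(g-\Delta))$ such that Algorithm 2 satisfies the following on $\mathcal C(\tau,\Delta,g)$.*

*(a) If $g>2\Delta$, the length rule gives $\mathrm{Regret}(T)\le\mathcal A^{12\tau\Delta/g}\,P\,\log(2T)$.*

*(b) If $g>\Delta$ and every history has a unique optimal action, the switch rule gives $\mathrm{Regret}(T)\le(2\mathcal S\mathcal A)^{12\Delta/(g-\Delta)}\,P\,\log(2T)$.*

The proof charges one $\Delta$ of value per window. Under the length rule a rollout has about $\tau/\ell$ windows, so $\ell$ must be of order $\tau\Delta/g$. With unique optimal actions, any change of action at a state involves a mistake. The switch rule therefore opens new windows only as often as the agent errs, and the horizon drops out of the exponent.

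A familiar guessing example shows that the condition $g>\Delta$ in part (b) is sharp.

**Proposition 8.** *For every $\Delta\in(0,1]$, every $T$ and every agent, some instance in $\mathcal C(1,\Delta,\Delta)$ with one state, two actions and unique optimal actions has $\mathrm{Regret}(T)\ge\Delta T/2$.*

**Proof.** Fix a sequence of actions $(a_t)$ and pay $\Delta$ when $A_t=a_t$. At a history of length $t$,

$$
Q_*^\gamma(h,a)=\Delta\mathbf 1\{a=a_t\}+\frac{\gamma\Delta}{1-\gamma}.
$$

The gap and distortion are at the stated levels, and the optimal policy has averaging time zero. For a uniformly random sequence, every agent earns $\Delta/2$ per step in expectation. ∎

## 6. Closing Remarks

The linear term in (1) cannot in general be removed at polynomial cost, even when the representation determines the optimal actions with a margin far above the distortion. The worst-case cost of removing it is exponential in $\tau\Delta/g$.

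Several questions remain. The constants $1/384$ and $12$ in our exponents are far apart. Our upper bound with ties does not cover $\Delta<g\le2\Delta$. Our agent needs to know $(\tau,\Delta,g)$ and maintains weights over all aleatoric policies, so it is not computationally efficient. Finally, when $g/\Delta$ is constant, our construction uses a number of states that is quasi-polynomial in $\tau$. A shorter checksum might give a learning time exponential in a power of $\mathcal S$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Each $G^\gamma(h,a)$ is continuous in $\gamma$ and avoids $(0,g)$ on $[1-1/\tau,1)$. The optimal actions are therefore the same throughout this interval, and the policy in condition 3 is optimal for all these $\gamma$.

Let $\lambda$ be that policy's average reward, and put $w=V_*^\gamma-\lambda/(1-\gamma)$. By (2), $|w|\le\tau$. The Bellman equation gives

$$
G^\gamma(H_t,A_t)=\mathbb E\big[\lambda-R_{t+1}+w(H_t)-\gamma w(H_{t+1})\,\big|\,H_t,A_t\big]\in[0,2\tau+1].
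$$

Summing over $t$ shows that, under any policy,

$$
\Big|\mathbb E\sum_{t<T}(\lambda-R_{t+1})-\mathbb E\sum_{t<T}G^\gamma(H_t,A_t)\Big|\le2\tau+(1-\gamma)\tau T.
$$

Let $\gamma\uparrow1$. Since gaps are nonnegative, no policy has average reward above $\lambda$, so $\lambda=\lambda_*$. Since only mistakes have positive gaps, the regret bound follows. ∎

### A.2 Proof of Lemma 2

Let $\phi(h)=\phi(h')$. Action values at $h$ and $h'$ differ by at most $\Delta$, and hence so do their maxima. Gaps thus differ by at most $2\Delta$. If $g>2\Delta$, a gap that is zero at $h$ must be zero at $h'$.

In the second case, suppose that the unique optimal actions at $h$ and $h'$ are $a\ne a'$. Then

$$
2g\le\big[Q_*^\gamma(h,a)-Q_*^\gamma(h,a')\big]+\big[Q_*^\gamma(h',a')-Q_*^\gamma(h',a)\big]\le2\Delta,
$$

a contradiction. ∎

### A.3 Proof of Lemma 3

Let $\pi_\theta$ take the correct action at valid states and any fixed action elsewhere.

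**Values.** Suppose the state is valid and the current streak of correct steps has length $j$. By (4), all later steps of $\pi_\theta$ are correct. Its value is therefore

$$
V_j=\frac{\epsilon\,\gamma^{\max\{k-j,0\}}}{1-\gamma}.
$$

Now consider any step that is not correct, including any step at an invalid state. Let $\nu$ be the number of steps, counting this one, until the state is next valid. Validity can return only at the end of a round. By (4), it does so with probability $p$ at each such time, whatever actions are taken. Hence

$$
\nu=c'+cM,\qquad \mathbb P(M\ge j)=(1-p)^j,
$$

where $c'\in\{1,\dots,c\}$ counts the steps left in the current round. No reward arrives in the meantime, and the streak restarts from zero. The action value of this step under $\pi_\theta$ is thus $\mathbb E[\gamma^\nu]V_0$, which depends only on $c'$.

Since $V_j\ge V_0\ge\mathbb E[\gamma^\nu]V_0$, the policy $\pi_\theta$ is greedy with respect to its own action values. These values solve the Bellman optimality equations and therefore equal $Q_*^\gamma$, for every $\gamma$.

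**Distortion.** For fixed $\theta$, the aleatoric state and action determine both $c'$ and whether the step is correct. The only further dependence on history is through $j$. Thus $\overline\Delta_1\le\sup_\gamma(V_k-V_0)\le k\epsilon=\Delta$.

**Gap.** At invalid states all gaps are zero. At a valid state, every incorrect action has gap at least

$$
V_0\big(1-\mathbb E\gamma^\nu\big)=\epsilon\gamma^k\,\mathbb E\sum_{t<\nu}\gamma^t.
$$

Let $\gamma\ge1-1/\tau$. Then $\gamma^t\ge1/2$ for all integers $0\le t\le\tau/2$, including $t=k$. Also,

$$
\mathbb P(\nu>\tau/2)\ge(1-p)^{\lceil(q+1)/2\rceil}\ge1-\frac{q+2}{2(q+1)}\ge\frac13.
$$

The gap is therefore at least $\epsilon\cdot\frac12\cdot\frac13\cdot\frac\tau4=g$.

**Averaging time.** We have $\mathbb E\nu\le c+cq=\tau$. From any history, $\pi_\theta$ thus misses at most $\tau+k$ payments in expectation. Its average reward is $\epsilon$, which is the largest possible reward. Its averaging time is at most $\epsilon(\tau+k)\le\tau$. ∎

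### A.4 Proof of Lemma 4

We first bound the number of points in a small subspace. The estimate is in the spirit of the Schwartz–Zippel lemma.

**Lemma 9.** *Let $D\ge0$ and $j$ be integers. If the tensors of a set $Y\subseteq L^D$ span a space of dimension at most $2^j$, then $|Y|/|L|^D\le2^Dp^{D-j}$.*

**Proof.** If $j<0$ then $Y$ is empty. If $D=0$ and $j\ge0$, the bound is trivial. We proceed by induction on $D$.

For $y\in L$, let $Y_y=\{z\in L^{D-1}:(y,z)\in Y\}$, and let $W_y$ be its span. Distinct $y,y'\in L$ are linearly independent, so $y\otimes W_y$ and $y'\otimes W_{y'}$ intersect trivially. Hence $\dim W_y+\dim W_{y'}\le2^j$. All but at most one slice therefore have dimension at most $2^{j-1}$, and

$$
\frac{|Y|}{|L|^D}\le p\cdot2^{D-1}p^{D-1-j}+2^{D-1}p^{(D-1)-(j-1)}=2^Dp^{D-j}.\qquad∎
$$

To prove Lemma 4, put $D=d/2$, so that $n\le\kappa\le2^{D/2}$. After $D$ rounds of sweep $u$, the first $D$ coordinates form a point $\xi_u\in L^D$ that is uniform and independent of earlier sweeps. The points held after rounds $D,D+1,\dots,2D$ have the form

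$$
\xi_u\otimes\omega_{u,0},\ \dots,\ \xi_u\otimes\omega_{u,D},
$$

where $\omega_{u,j}$ is obtained by resampling coordinate $j$ of $\omega_{u,j-1}$. Consider only these points. Let $\varrho_u$ be the increase in the dimension of their span due to sweep $u$. Then $\varrho\ge\sum_u\varrho_u$.

Let $C_u$ count the indices $j$ at which resampling changes the coordinate. Given $\xi_u$ and the past, $C_u$ is binomial with parameters $D$ and $1-p$. The tensors $\omega_{u,0},\dots,\omega_{u,j-1}$ share their $j$th factor. If that factor changes, then $\omega_{u,j}$ lies outside their span. So the $\omega_{u,j}$ span at least $C_u$ dimensions.

Let $\Xi$ be the span of $\xi_1,\dots,\xi_{u-1}$. All points kept from earlier sweeps lie in $\Xi\otimes(\mathbb F_q^2)^{\otimes D}$. If $\xi_u\notin\Xi$, this space meets $\xi_u\otimes(\mathbb F_q^2)^{\otimes D}$ trivially, and so $\varrho_u\ge C_u$. By Lemma 9, the event $\xi_u\in\Xi$ has conditional probability at most $2^Dp^{D/2}$. Therefore

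$$
\mathbb E\big[q^{-\varrho_u}\,\big|\,\text{past}\big]\le2^Dp^{D/2}+(p+1/q)^D\le2^{D+1}q^{-D/2}\le q^{-D/4},
$$

where the last step uses $q\ge256$. Iterating over the $n$ sweeps gives $\mathbb E\,q^{-\varrho}\le q^{-Dn/4}=q^{-dn/8}$. ∎

### A.5 Proof of Theorem 5

Draw $\theta$ uniformly from the space of multilinear forms. Consider a *null run*, with the same challenges and the same internal randomness of the agent, in which the reward bit is always zero. The null run is independent of $\theta$. It coincides with the run in $\mathcal E_\theta$ until the first reward.

If the first reward occurs at step $t$, then $t\ge k$, and the states of the null run at times $t-k,\dots,t$ are all valid for $\theta$. This interval contains

$$
n=\lfloor\kappa/d\rfloor-1
$$

consecutive complete sweeps. Since $\kappa\ge128$ implies $\kappa\ge4d$, we have $n\ge\kappa/(2d)$.

Given the null run, validity at the ends of the rounds in these sweeps is a system of linear equations in $\theta$ of rank $\varrho$. It holds with probability at most $q^{-\varrho}$. The points, and hence $\varrho$, depend only on the challenges. By Lemma 4, the first reward occurs at step $t$ with probability at most

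$$
q^{-dn/8}\le q^{-\kappa/16}.
$$

By a union bound, with probability at least $1/2$ there is no reward in the first $\lfloor q^{\kappa/16}/2\rfloor$ steps. The same is then true for some fixed $\theta$. Rewards never exceed $\lambda_*=\epsilon$, so in that environment $\mathrm{Regret}(T)\ge\epsilon T/2$ throughout this range. Finally,

$$
q^{\kappa/16}=\mathcal A^{k/16}=\mathcal A^{\tau\Delta/(384g)},
$$

and Lemma 3 gives membership in $\mathcal C(\tau,\Delta,g)$. ∎

### A.6 Analysis of a Trial

Assume the hypotheses of either part of Theorem 7. By Lemma 2, some map $\pi_*:\mathcal S\to\mathcal A$ is optimal at every history. Discard states that no history produces, and define

$$
u(h)=V_*^\gamma(h)/\tau\in[0,1],\qquad \bar u(x)=\sup_{\phi(h)=x}u(h).
$$

Then $u(h)\ge\bar u(\phi(h))-\Delta/\tau$. The Bellman equation reads

$$
\mathbb E\big[(1-\gamma)R_{t+1}+\gamma u(H_{t+1})\,\big|\,H_t,A_t\big]=u(H_t)-G^\gamma(H_t,A_t)/\tau. \tag{8}
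$$

A rollout has expected length $\tau$. By optional stopping, one that starts at history $h$ satisfies

$$
\mathbb EZ=u(h)-\frac1\tau\,\mathbb E\sum_{t\text{ in the rollout}}G^\gamma(H_t,A_t). \tag{9}
$$

Fix a trial of $(s,\pi_*(s))$, so that $\pi_*\in\Pi$. Condition on everything before it starts. The trial may never finish, because $s$ may cease to be visited. Let $W$ be its number of windows, so that $\mathbb EW\le\tau N$. Define

$$
\Lambda=\mathbb E\sum_{\text{rollouts that occur}}\big(\bar u(s)-Z\big).
$$

#### A.6.1 Establishing Optimism

**Lemma 10.** *With probability at least $1-\zeta/3$, we have $U\ge\bar u$ throughout the trial.*

**Proof.** For window $j$, let $v_j(\pi)$ be the conditional mean of the target if $\pi$ is followed. A *path* of the window consists of its actions, observations and termination coins. The cutting rule depends only on the past and the path.

Under $\pi$, a path has probability $\mathbf 1\{\pi\in\Gamma\}$ times a product of observation and coin probabilities. Under exploration, it has probability $\mu(\Gamma)$ times the same product. Hence $\hat y_j(\pi)$ has conditional mean $v_j(\pi)$. By (5), $\hat y_j(\pi)\in[0,B]$.

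Let $p_j$ be the learner's distribution, and set

$$
D_j=y_j+\hat y_j(\pi_*)-\langle p_j,\hat y_j\rangle.
$$

The conditional mean of $y_j$ is at least $(1-\eta)\langle p_j,v_j\rangle$. So the conditional mean of $D_j$ is at least $v_j(\pi_*)-\eta$. Also, $D_j$ lies in an interval of length $3B$.

Say that a batch *fails* if it is completed and $\sum D_j$ falls more than $n\eta/2$ below the sum of its conditional means. By the Azuma–Hoeffding inequality, each batch that starts fails with conditional probability at most $\exp(-n\eta^2/(18B^2))$. At most $\tau N$ batches start in expectation. By (6), some batch fails with probability at most $\zeta/3$.

By (6), the right side of (7) is at most $n\eta/2$. A completed batch that does not fail therefore has

$$
\bar y\ge\frac1n\sum_jv_j(\pi_*)-2\eta.
$$

Suppose $U\ge\bar u$ has held so far. If window $j$ starts at a history $h$ with state $x$, optional stopping in (8) under $\pi_*$ gives

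$$
v_j(\pi_*)\ge u(h)\ge\bar u(x)-\Delta/\tau.
$$

Thus $\bar y+\Delta/\tau+2\eta\ge\bar u(x)$, and the update preserves $U\ge\bar u$. The inequality holds initially, so the claim follows by induction. ∎

#### A.6.2 Loss Decomposition

**Lemma 11.** $\Lambda\le(\Delta/\tau)\,\mathbb EW+\zeta N$.

**Proof.** Let $x_j$ be the starting state of window $j$, and let $U_j$ be the table during that window. For a rollout with windows $j_0,\dots,j_1$,

$$
U_{j_0}(s)-Z=\sum_{j=j_0}^{j_1}\big(U_j(x_j)-y_j\big)+\sum_{j=j_0}^{j_1-1}\big(U_j(x_{j+1})-U_{j+1}(x_{j+1})\big).
$$

Entries of $U$ only decrease and stay in $[0,1]$. Over the whole trial, the second sums therefore total at most $\mathcal S$.

Group the terms of the first sums by batch. A completed batch that changes $U(x)$ from $U^-$ to $U^+$ has $U^+\le\bar y+\Delta/\tau+2\eta$. It contributes

$$
n(U^--\bar y)\le n(U^--U^+)+n(\Delta/\tau+2\eta).
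$$

Each state has at most one incomplete batch, which contributes at most $n$. On the event of Lemma 10, it follows that

$$
\sum\big(\bar u(s)-Z\big)\le(\Delta/\tau+2\eta)W+3\mathcal Sn.
$$

Off that event the sum is at most $N$, which adds at most $\zeta N/3$ in expectation. The lemma follows from $2\eta\,\mathbb EW\le\zeta N/3$ and $3\mathcal Sn\le\zeta N/3$. ∎

#### A.6.3 Counting Windows

**Lemma 12.** *In either part of Theorem 7, $\Lambda/N\le g/\tau-2\zeta$.*

**Proof.** Note that $\Delta/\tau=g/\tau-8\zeta$.

*Length rule.* A rollout has $1/(1-\gamma^\ell)\le1+\tau/\ell$ windows in expectation. The choice of $\ell$ gives $\Delta/\ell\le4\zeta$. By Lemma 11,

$$
\Lambda/N\le\Delta/\tau+5\zeta=g/\tau-3\zeta.
$$

*Switch rule.* Let $M$ be the number of mistakes in the trial. At most $\mathcal S$ switches occur at the trial's first visits to states. Every other switch pairs two consecutive visits to one state at which different actions were taken. The optimal action is unique and determined by the state, so at least one of the two is a mistake. Each visit belongs to at most two such pairs. There are thus at most $\mathcal S+2M$ switches.

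Every window other than the last of its rollout contains $m$ switches. Hence $W\le N+\mathcal S+2M/m$. By (9), $(g/\tau)\,\mathbb EM\le\Lambda$. Substituting into Lemma 11 and using $(\Delta/\tau)\mathcal S\le\zeta N$ gives

$$
\Big(1-\frac{2\Delta}{mg}\Big)\Lambda\le\Big(\frac g\tau-6\zeta\Big)N.
$$

Put $z=(g-\Delta)/g\in(0,1]$. Then $\zeta=gz/(8\tau)$, and the choice of $m$ gives $2\Delta/(mg)\le z/2$. Therefore

$$
\frac\Lambda N\le\frac g\tau\cdot\frac{1-3z/4}{1-z/2}\le\frac g\tau\Big(1-\frac z4\Big)=\frac g\tau-2\zeta.\qquad∎
$$

### A.7 Concluding the Proof of Theorem 7

Fix $s$ and write $b_s=\bar u(s)-g/\tau$. For the analysis, assign a payoff to each rollout that never occurs. Use $\bar u(s)$ in trials of $\pi_*(s)$, and use $b_s$ in trials of an action that is a mistake at $s$. If such an action exists, then $b_s\ge0$. Every one of these trials now has an output in $[0,1]$, and the outputs of finished trials are unchanged.

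By Lemma 12, each trial of $\pi_*(s)$ has conditional mean output at least $b_s+2\zeta$, given the earlier trials of that pair. By Lemma 2, an action that is a mistake at one history with state $s$ is a mistake at all of them. By (9), each of its trials has conditional mean output at most $b_s$.

Apply the Azuma–Hoeffding inequality to the $J$ trials of each such pair. With probability at least

$$
1-\mathcal S\mathcal A\,e^{-2J\zeta^2}\ge1-1/T,
$$

at every state $s$ the mean output of $\pi_*(s)$ exceeds $b_s+\zeta$, and that of every mistake is below $b_s+\zeta$. On this event the agent makes mistakes only during rollouts. There are at most $\mathcal S\mathcal AJN$ rollouts, so $\mathbb EM_T\le\mathcal S\mathcal AJN\tau+1$. Lemma 1 gives

$$
\mathrm{Regret}(T)\le2\tau+(2\tau+1)(\mathcal S\mathcal AJN\tau+1).
$$

By (6), $n=O\big(K^2\eta^{-4}\mathcal S\log(K\mathcal S\mathcal A/\eta)\big)$. The regret is thus at most $K^3\log(2T)$ times a fixed polynomial in $\mathcal S$, $\mathcal A$, $\tau$ and $1/(g-\Delta)$.

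In part (a), $g-\Delta\ge g/2$, so $K^3\le\mathcal A^{12\tau\Delta/g+3}$. In part (b), $K^3\le27(2\mathcal S\mathcal A)^{12\Delta/(g-\Delta)+3}$. Both bounds follow. ∎
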